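# ON THE BEST ALMOST SURE RATE IN PSEUDO-GAMES FOR A PLAYER WHO OBSERVES ONLY HIS LOSSES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

A *pseudo-game*, in the terminology of Baños [4], is a two-person zero-sum game whose rules are not fully known to one of the players. Baños proved that if the losses have uniformly bounded second moments, then a player who knows only his own finite set of pure strategies can hold his long-run average loss to the value. We replace this hypothesis by the weakest possible uniform bound on the tails. Under a moment condition of any order in $(1,2]$, we also determine exactly which almost sure rates can be guaranteed in his model.

The model is that of [4]. Player I has pure strategies $A=\{a_1,\dots,a_m\}$, $m\ge2$, and player II has a measurable space $B$ of pure strategies. Their sets of mixed strategies are $A^*$ and $B^*$. The pair $(a,b)$ causes player I a random loss whose distribution $P_{(a,b)}$ depends measurably on $b$. The expected loss under mixed strategies is $R(p,q)$, and the value is
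$$v_G=\min_{p\in A^*}\sup_{q\in B^*}R(p,q).$$
The game $G$ is played repeatedly, and $X_t$ is the loss in the $t$th subgame.

A rule $P$ for player I gives his next mixed strategy as a measurable function of his past *mixed* strategies and losses. As in [4], it does not use the pure strategies drawn, and it involves no other randomization. Player II knows $G$, and his rule $Q$ may use the past plays of both players and the past losses.

We consider two hypotheses. The first is
$$\int_0^\infty g(y)\,dy<\infty,\qquad\text{where } g(y)=\sup_{a,b}P_{(a,b)}(\{x:|x|>y\}).\tag{1.1}$$
For finite $B$ it says only that the expected losses exist. The second, which implies the first, is
$$\sup_{a,b}\int|x|^s\,dP_{(a,b)}(x)<\infty,\tag{1.2}$$
where $1<s\le2$. The hypothesis of [4] is (1.2) with $s=2$. Put
$$\beta=\frac{s-1}{m(s-1)+1},\qquad \rho=1-\beta.\tag{1.3}$$
Then $\rho\ge2/3$ and $\rho>1/s$. For $s=2$ we have $\rho=m/(m+1)$.

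**THEOREM.** *Let $m\ge2$ and $1<s\le2$, and let rules be understood as above. There is a rule $P_s$ for player I, depending only on $m$ and $s$, for which (a) and (b) hold.*

(a) *If $G$ satisfies (1.1), then for every $Q$,*
$$\Pr\Big(\limsup_{N\to\infty}N^{-1}\sum_{t=1}^NX_t\le v_G\ \Big|\ P_s,Q\Big)=1.$$

(b) *If $G$ satisfies (1.2), then for every $Q$,*
$$\Pr\Big(\sum_{t=1}^NX_t\le Nv_G+o(N^{\rho})\ \Big|\ P_s,Q\Big)=1.$$

(c) *Conversely, let $r_N>0$ satisfy $\liminf r_N/N^\rho=0$, and let $\zeta>0$. For every rule $P$ there are a pseudo-game $G$ satisfying (1.2) and a rule $Q$ such that*
$$\Pr\Big(\limsup_{N\to\infty}r_N^{-1}\Big(\sum_{t=1}^NX_t-Nv_G\Big)=\infty\ \Big|\ P,Q\Big)\ge1-\zeta.$$
*If $s=2$, then $G$ can be taken to be an $m\times m$ game with losses $\pm1$.*

Thus one rule can guarantee an excess loss of at most $O(r_N)$ almost surely, in all games satisfying (1.2), if and only if $\liminf r_N/N^\rho>0$. In that case it can even guarantee $o(r_N)$. No logarithmic or iterated logarithmic factor occurs.

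With second moments, Theorem 5.2 of [4] gives the excess $N^{(2m+1)/(2m+2)+\epsilon}$. Remark 2 of [4] conjectures $N^{(m+1)/(m+2)+\epsilon}$ when more than $m+2$ moments are bounded. Part (b) gives $o(N^{m/(m+1)})$ from second moments alone.

Two lines of later work bear on the problem. The rate $N^{1/2}$ of Auer, Cesa-Bianchi, Freund and Schapire [3], for bounded losses, is obtained by a player who also uses the pure strategies he has drawn. By (c), no rule of the kind defined in [4] attains it. The exponent $\rho$ is known from bandit problems with a fixed Lipschitz mean function [8], [9], [11], where the bounds carry a logarithmic factor or hold in expectation. Part (b) is a little-$o$ bound that holds with probability one against an adaptive opponent. Section 6 gives further comparisons.

## 2. Examples

The first example is a biased form of matching pennies. For $\theta\in A^*$, let $G_\theta$ have $B=\{1,\dots,m\}$. The loss at $(a_k,j)$ takes the values $\pm1$ and has mean $1\{k=j\}-\theta(j)$. Then
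$$R(p,j)=p(j)-\theta(j).\tag{2.1}$$
The strategy $p=\theta$ gives expected loss $0$ against every column. The uniform distribution on $B$ gives expected loss $0$ against every $p$. Hence the value is $0$.

Player II can compute player I's next mixed strategy $p$ from the past losses. Whenever $\max_j(p(j)-\theta(j))\ge\delta$, he can mix a best column with the uniform distribution so that the expected loss is exactly $\delta$. All such $p$ then look alike to player I, who must search the simplex for a set of volume of order $\delta^{m-1}$. This is the source of (c).

The second example shows that no weaker bound on $g$ can replace (1.1), even if player I knows the game. Let $g_0:[0,\infty)\to[0,1]$ be nonincreasing and not integrable. Put $\pi_n=\min(g_0(n),1/(2n))$. By Cauchy's condensation test, $\sum\pi_n=\infty$. Let $B=\{1,2,\dots\}$, and let column $n$ give, in every row, the loss $n$ with probability $\pi_n$ and the loss $0$ otherwise. Then $g\le g_0$ and $v_G\le\frac12$.

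If player II uses column $n$ in the $n$th subgame, the second Borel–Cantelli lemma shows that $X_n=n$ infinitely often. Hence $\limsup N^{-1}\sum_{t\le N}X_t\ge1$ almost surely.

## 3. The rule $P_s$

The rule divides the subgames among a sequence of procedures, and half of these procedures are built from tests. We describe the tests first.

Put $d=m-1$, $\varepsilon_t=t^{-\beta}$ and $\kappa_t=t^{\beta/(s-1)}$. By (1.3),
$$\kappa_t^{1-s}=\varepsilon_t,\qquad t\varepsilon_t^m=\kappa_t,\qquad 1\le\kappa_t\varepsilon_t\le\kappa_{t+1}\varepsilon_{t+1}.\tag{3.1}$$

We parametrize $A^*$ by the cube $[0,1]^d$, with the maximum norm $\|\cdot\|$. The coordinates of a point $x$, arranged in increasing order, cut $[0,1]$ into $m$ intervals. Let $\varphi(x)\in A^*$ be the vector of their lengths. The map $\varphi$ is onto. Each order statistic is 1-Lipschitz, so
$$\sum_{k=1}^m|\varphi(x)(k)-\varphi(x')(k)|\le2d\,\|x-x'\|.\tag{3.2}$$
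To *play* $x$ means to use the mixed strategy $\varphi(x)$.

**The tests.** There is one test for each integer $i\ge2$. It is applied to a sequence of points $x_t$ and losses $X_t$. Its constants are
$$L=(4i^2)^{1/(s-1)},\qquad K=(2L)^m,\qquad h=(8^iK/\beta)^2.\tag{3.3}$$
We suppress the dependence on $i$. For $t\ge i$ put
$$Y_t=\max(-L\kappa_t,\min(X_t,L\kappa_t)),\qquad Z_t=Y_t-\varepsilon_t/i.$$

The test keeps two running levels $\ell_t\le e_t$, starting from $\ell_i=e_i=-i$. Given $\ell_t$ and $e_t$, put
$$\ell^\circ=\ell_t+2(Z_t-\ell_t)/t,\qquad e^\circ=e_t+(\ell_t-e_t)/t.\tag{3.4}$$
If $\ell^\circ\le e^\circ$, let $(\ell_{t+1},e_{t+1})=(\ell^\circ,e^\circ)$. Otherwise let $\ell_{t+1}=e_{t+1}=(\ell^\circ+e^\circ)/2$. In both cases
$$t(\ell_{t+1}+e_{t+1})=(t-1)(\ell_t+e_t)+2Z_t,$$
and therefore
$$\sum_{t=i}^NZ_t\le Ne_{N+1}+i^2.\tag{3.5}$$

At time $t\ge i$, partition $[0,1]^d$ into dyadic cubes whose side is the largest power of $\frac12$ not exceeding $\varepsilon_t/L$. The cubes are half open, except on the upper faces of $[0,1]^d$, so each partition refines the earlier ones. Let $D_t$ be the cube containing $x_t$, and let $V_t$ be its volume. For $x\in[0,1]^d$ and real $c$, define
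$$H_T(x,c)=\sum_{t=i}^T1\{x\in D_t\}\,V_t^{-1}\,t^{2\beta-1}(\ell_t-c)^+(Z_t-c).\tag{3.6}$$
Empty sums are $0$. The test *rejects* the pair $(x,c)$ at time $T$ if $H_T(x,c)>h$.

**The procedures.** A procedure chooses its next point as a function of the losses in the subgames previously assigned to it. Its clock counts only those subgames. It also announces a *claim*, which is a real number or $-\infty$.

Fix a dense sequence in $[0,1]^d$. The procedure $\Pi_{2k-1}$ always plays the $k$th point of this sequence, and its claim is always $-\infty$.

For even $j$, the procedure $\Pi_j$ applies all the tests $i\ge j$ to its own points and losses. After $T$ plays it computes
$$I_T(x)=\sup\{c:\ (x,c)\text{ was rejected at some time}\le T\text{ by some test }i\ge j\},\tag{3.7}$$
where $\sup\emptyset=-\infty$. Its claim is $\min_xI_T(x)$, which is nondecreasing in $T$. Its next point $x_{T+1}$ is a minimizer of $I_T$.

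Only tests with $i\le T$ have started, so $I_T$ is constant on each cube of the finest partition in use. We take $x_{T+1}$ to be the center of the lexicographically first minimizing cube, or the center of $[0,1]^d$ if no test has started. Since $H_T$ is continuous in $c$, the supremum in (3.7) may be restricted to rational $c$. These choices are therefore measurable.

**The rule.** In the $N$th subgame, the procedures $\Pi_j$ with $j\le k(N)=1+\lfloor\log N\rfloor$ are available. The *allowance* of $\Pi_j$ is
$$\alpha_j(N)=2^{-j}N^{1/2}\quad(j\text{ odd}),\qquad\alpha_j(N)=2^{-j}N^\rho\quad(j\text{ even}).$$
Suppose that $\Pi_j$ has so far been used $n_j$ times, with total loss $S_j$, and that its present claim is $c_j$. Its *score* is
$$\max\{c_j,\ (S_j-\alpha_j(N))/n_j\},\tag{3.8}$$
where the quotient is read as $-\infty$ if $n_j=0$. The rule $P_s$ assigns the subgame to the available procedure with the least score, taking the least $j$ in case of a tie.

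## 4. The method of proof

Assume (1.1), fix $Q$, and write $v=v_G$. Choose $x^*$ so that $\varphi(x^*)$ is a minimax strategy. Let $x_t$ be the point played in the $t$th subgame. Let $\mathcal F_{t-1}$ be generated by the history before that subgame, including the mixed strategies chosen for it.

The expected losses are uniformly bounded. By (3.2), there is a constant $M\ge1$ such that
$$E(X_t\mid\mathcal F_{t-1})\le v+M\|x_t-x^*\|.\tag{4.1}$$
We also have
$$\Pr(|X_t|>y\mid\mathcal F_{t-1})\le g(y),\tag{4.2}$$
and, if (1.2) holds and $M$ is large enough,
$$E(|X_t|^s\mid\mathcal F_{t-1})\le M.\tag{4.3}$$
Increase $M$ so that $|v|^s\le M$, and hence $|v|\le M$. Increase $g$ to $1$ on $[0,|v|)$. Then a loss identically equal to $v$ also satisfies (4.1)–(4.3).

**LEMMA 4.1.** *Fix $j$, and let $\tau_n$ be the $n$th subgame assigned to $\Pi_j$, with $\tau_n=\infty$ if there is none. Put $X'_n=X_{\tau_n}$ if $\tau_n<\infty$, and $X_n'=v$ otherwise. Let $x'_n$ be the point that $\Pi_j$ prescribes after the losses $X'_1,\dots,X'_{n-1}$. Then each of (4.1)–(4.3) that holds for $(x_t,X_t)$ also holds for $(x'_n,X'_n)$, relative to $\mathcal F'_n=\sigma(X'_1,\dots,X'_n)$.*

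PROOF. Each inequality has the form $E(f(x_t,X_t)\mid\mathcal F_{t-1})\le0$, where $f(x,v)\le0$ for all $x$. Let $C\in\mathcal F'_{n-1}$. Then $C\cap\{\tau_n=t\}\in\mathcal F_{t-1}$, and on this set $(x'_n,X'_n)=(x_t,X_t)$. So $f(x'_n,X'_n)$ has a nonpositive integral over each of these sets, and also over $C\cap\{\tau_n=\infty\}$. Add these integrals. Treating (4.2) first supplies the integrability needed for (4.1). ∎

We shall use Chow's theorem [7, Theorem 2.17]: a series of martingale differences $d_t$ converges almost surely if $\sum E|d_t|^r<\infty$ for some $r\in[1,2]$.

**LEMMA 4.2.** *Let $\xi_t$ be $\mathcal F_t$-measurable with $|\xi_t|\le|X_t|$, and put $\Sigma_N=\sum_{t\le N}(\xi_t-E(\xi_t\mid\mathcal F_{t-1}))$.*

(i) *Under (4.2), $\Sigma_N=o(N)$ a.s.*

(ii) *Under (4.3), $\Sigma_N=o(N^\rho)$ and $k(N)\max_{t\le N}|X_t-v|=o(N^\rho)$ a.s.*

PROOF. (i) Put $\xi'_t=\xi_t1\{|X_t|\le t\}$. Since $\sum g(t)<\infty$, we have $\xi'_t=\xi_t$ for all large $t$, a.s. Moreover,
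$$E(|\xi_t-\xi_t'|\mid\mathcal F_{t-1})\le tg(t)+\int_t^\infty g\to0$$
and
$$\sum_t t^{-2}E(\xi_t')^2\le\sum_t t^{-2}\int_0^t2yg(y)\,dy\le4\int_0^\infty g.$$
Apply Chow's theorem with $r=2$, and then Kronecker's lemma.

(ii) Since $\rho s>1$, the first assertion follows from Chow's theorem with $r=s$ and Kronecker's lemma. For the second, take $1/s<\sigma<\rho$. By (4.3) and the Borel–Cantelli lemma, $|X_t|\le t^\sigma$ for all large $t$, a.s. ∎

The idea behind (b) is as follows. A pair $(x,c)$ stands for the hypothesis that playing $x$ holds the expected loss to at most $c$. The sum (3.6) is the gain of a gambler who bets against this hypothesis. He bets only while the running level $\ell_t$ exceeds $c$, and he never starts afresh.

While the claim of a procedure is at most $v$, it plays only where $H(\cdot,v)\le h$. This keeps the integral of $H(\cdot,v)$ over the cube bounded above for all time. On the other hand, every episode in which the excess loss reaches a suitable multiple of $N^\rho$ adds a definite amount to this integral. Only finitely many such episodes can occur. The second level $e_t$ ensures that even a very short episode is counted.

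We must also show that no true hypothesis $(x^*,c)$ with $c\ge v$ is rejected. The stake $(\ell_t-c)^+$ allows all these $c$ to be treated at once. The scores (3.8) then turn a guarantee of probability near one into a guarantee of probability one.

## 5. The proof

In Lemmas 5.1–5.5, $(x_t,X_t)$ is an adapted sequence satisfying (4.1) and (4.3), with $x_t$ measurable with respect to $\mathcal F_{t-1}$. We fix a test $i\ge\max(2,M)$ and consider times $t\ge i$. Define
$$u_t=t^\beta(\ell_t-v)^+,\qquad\lambda_t=t^{\beta-1}/V_t,$$
$$\Gamma_t=4(Z_t-\ell_t)^2+(e_t-\ell_t)^2,\qquad W=\sum_{t\ge i}t^{2\beta-2}\Gamma_t.$$
The variable $u_t$ is $\mathcal F_{t-1}$-measurable, and $u_i=0$. The $t$th term of $H_T(x,v)$ is $1\{x\in D_t\}\lambda_tu_t(Z_t-v)$. Also
$$J_T:=\int_{[0,1]^d} H_T(x,v)\,dx=\sum_{t=i}^Tt^{2\beta-1}(\ell_t-v)^+(Z_t-v).\tag{5.1}$$

**LEMMA 5.1.** *We have $EW\le K/\beta$, and almost surely*
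$$E(|X_t-Y_t|\mid\mathcal F_{t-1})\le\varepsilon_t/(4i),\tag{5.2}$$
$$E(Z_t-v\mid\mathcal F_{t-1})\le-\varepsilon_t/(2i)\quad\text{on }\{x^*\in D_t\},\tag{5.3}$$
$$\lambda_t|Z_t-v|\le K,\qquad\lambda_tE((Z_t-v)^2\mid\mathcal F_{t-1})\le K\varepsilon_t.\tag{5.4}$$

PROOF. The left side of (5.2) is at most $M(L\kappa_t)^{1-s}=M\varepsilon_t/(4i^2)$, which proves (5.2). If $x^*\in D_t$, then $M\|x_t-x^*\|\le M\varepsilon_t/L\le\varepsilon_t/(4i)$, because $L\ge4i^2$. With (4.1) and (5.2), this gives (5.3).

Next, $E(Y_t^2\mid\mathcal F_{t-1})\le M(L\kappa_t)^{2-s}\le L\kappa_t\varepsilon_t/(4i)$. Using $|v|\le i$, $L\ge4i^2$ and (3.1), we obtain
$$E(Z_t^2\mid\mathcal F_{t-1})\le\tfrac12L\kappa_t\varepsilon_t,\qquad E((Z_t-v)^2\mid\mathcal F_{t-1})\le2L\kappa_t\varepsilon_t,\qquad|Z_t-v|\le2L\kappa_t.$$
Since $V_t\ge(\varepsilon_t/(2L))^d$, (3.1) gives $\lambda_t\le(2L)^d/\kappa_t$. This proves (5.4).

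Replacing two numbers by their average does not increase the sum of their squares. So (3.4) and convexity give
$$\ell_{t+1}^2+e_{t+1}^2\le(1-1/t)(\ell_t^2+e_t^2)+2Z_t^2/t.$$
The initial value is $2i^2\le L$. By induction, $E(\ell_t^2+e_t^2)\le L\kappa_t\varepsilon_t$. Now $\Gamma_t\le8Z_t^2+10(\ell_t^2+e_t^2)$, so $E\Gamma_t\le14L\kappa_t\varepsilon_t$. By (3.1), $t^{2\beta-2}\kappa_t\varepsilon_t=t^{-1-d\beta}$. Hence $EW\le14L/(d\beta)\le K/\beta$. ∎

Define
$$\Psi_t=((\ell_t-v)^+)^2+((e_t-v)^+)^2,$$
$$\Delta_t=2((\ell_t-v)^+)^2+(e_t-v)^+(e_t-\ell_t).$$

**LEMMA 5.2.** *On every sample path, $\Delta_t\ge\frac34\Psi_t$, and for $T\ge i$,*
$$T^{2\beta}\Psi_{T+1}+\tfrac23\sum_{t=i}^Tt^{2\beta-1}\Delta_t\le4J_T+W.\tag{5.5}$$

PROOF. Subtracting $v$ from $Z_t$, $\ell_t$ and $e_t$ leaves the recursion unchanged, so we write the proof with $v=0$.

If $\ell_t\le0$, then $\Delta_t\ge(e_t^+)^2=\Psi_t$. If $\ell_t>0$, then $e_t>0$ and
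$$\Delta_t=2\ell_t^2+e_t^2-e_t\ell_t\ge\ell_t^2+\tfrac34e_t^2.$$
This proves the first assertion.

The function $y\mapsto(y^+)^2$ is convex, so $\Psi_{t+1}\le((\ell^\circ)^+)^2+((e^\circ)^+)^2$. Apply the inequality $(y+z)^+\le|y^++z|$ to both parts of (3.4), and expand the squares. The result is
$$\Psi_{t+1}\le\Psi_t+4\ell_t^+Z_t/t-2\Delta_t/t+\Gamma_t/t^2.\tag{5.6}$$
Since $2\beta\le1$, we have $t^{2\beta}\le(t-1)^{2\beta}+t^{2\beta-1}$. Therefore
$$t^{2\beta}\Psi_t\le(t-1)^{2\beta}\Psi_t+\tfrac43t^{2\beta-1}\Delta_t.$$
Multiply (5.6) by $t^{2\beta}$, insert this bound, and sum over $i\le t\le T$. As $\Psi_i=0$, we obtain (5.5). ∎

Say that the test is *obeyed up to time $T$* if $H_{t-1}(x_t,v)\le h$ for $i\le t\le T$.

**LEMMA 5.3.** *Suppose that the test is obeyed up to time $T\ge i$, and let $U=\max_{i\le t\le T+1}u_t$. Then*
$$U\le8K+(8h+2W)^{1/2}\qquad\text{and}\qquad J_T\le h+KU.$$

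PROOF. Let $i\le t\le T$. The partitions are nested, so $H_{t-1}(\cdot,v)$ is constant on $D_t$. It is therefore at most $h$ there. By (5.4), the $t$th term adds at most $KU$ on $D_t$, and it adds nothing elsewhere. By induction, $H_t(\cdot,v)\le h+KU$ on the whole cube. Hence $J_t\le h+KU$.

Lemma 5.2 now gives
$$u_{t+1}^2\le2t^{2\beta}\Psi_{t+1}\le8h+8KU+2W.$$
Since $u_i=0$, it follows that $U^2\le8KU+8h+2W$. This implies the bound on $U$. ∎

**LEMMA 5.4.** *Almost surely on the event that the test is obeyed at all times,*
$$\limsup_{N\to\infty}N^{-\rho}\sum_{t=1}^N(X_t-v)\le2/i.$$

PROOF. By Lemma 5.1, $W<\infty$ a.s. On the stated event, Lemma 5.3 shows that $J_T$ is bounded above. By (5.5),
$$\sum_{t\ge i}t^{2\beta-1}\Delta_t<\infty.\tag{5.7}$$

Put $f_t=t^{2\beta}((e_t-v)^+)^2$. Since $\Psi_t\le\frac43\Delta_t$, (5.7) gives $\sum f_t/t<\infty$. Thus $\liminf f_t=0$.

In the recursion we always have $e_{t+1}\ge e^\circ$. By convexity,
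$$((e_{t+1}-v)^+)^2\ge((e_t-v)^+)^2-2(e_t-v)^+(e_t-\ell_t)/t.$$
Hence $f_{t+1}\ge f_t-2t^{2\beta-1}\Delta_t$. For $n>t$ this gives
$$f_t\le f_n+2\sum_{k\ge t}k^{2\beta-1}\Delta_k.$$
Let $n\to\infty$ along a sequence on which $f_n\to0$. By (5.7), we conclude that $f_t\to0$. Then (3.5) gives
$$\sum_{t=i}^N(Z_t-v)\le o(N^\rho).$$

Finally, $X_t-Z_t=(X_t-Y_t)+\varepsilon_t/i$ and $|X_t-Y_t|\le|X_t|$. By (5.2) and Lemma 4.2(ii),
$$\sum_{t=i}^N(X_t-Z_t)\le\frac5{4i}\sum_{t\le N}\varepsilon_t+o(N^\rho)\quad\text{a.s.}$$
The lemma follows, because $\sum_{t\le N}\varepsilon_t\le N^\rho/\rho\le\frac32N^\rho$. ∎

**LEMMA 5.5.** *There is an event of probability at least $1-2^{-i}$ on which the following holds for every $T$. If the test is obeyed up to time $T$, then at time $T$ it rejects no pair $(x^*,c)$ with $c\ge v$.*

PROOF. For $y\ge0$ put
$$\xi_t(y)=1\{x^*\in D_t,\ u_t>y\}\,\lambda_t(Z_t-v),\qquad\Lambda(y)=\sup_{n\ge i-1}\sum_{t=i}^n\xi_t(y).$$
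Note that $\Lambda(y)\ge0$. Let $\gamma=1/(2iK)$. By (5.4), $|\gamma\xi_t(y)|\le1$, and $e^z\le1+z+z^2$ for $|z|\le1$. The indicator in $\xi_t(y)$ is $\mathcal F_{t-1}$-measurable. Where it equals $1$, (5.3) and (5.4) give
$$E(e^{\gamma\xi_t(y)}\mid\mathcal F_{t-1})\le1-\gamma\lambda_t\varepsilon_t/(2i)+\gamma^2K\lambda_t\varepsilon_t=1.$$
So $\exp(\gamma\sum_{t=i}^n\xi_t(y))$ is a nonnegative supermartingale starting at $1$. Ville's maximal inequality gives $\Pr(\Lambda(y)>z)\le e^{-\gamma z}$ for $z\ge0$. Thus $E\Lambda(y)\le2iK$.

Consider the event
$$W\le h/2\qquad\text{and}\qquad\int_0^{4\sqrt h}\Lambda(y)\,dy\le h.\tag{5.8}$$
By Markov's inequality, Fubini's theorem and (3.3), its complement has probability at most
$$\frac{2K}{\beta h}+\frac{8iK}{\sqrt h}\le3i\,8^{-i}\le2^{-i}.$$

Suppose that (5.8) holds and that the test is obeyed up to time $T\ge i$. By Lemma 5.3, $u_t\le8K+3\sqrt h\le4\sqrt h$ for $t\le T$. For $c\ge v$ we therefore have
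$$t^\beta(\ell_t-c)^+=(u_t-(c-v)t^\beta)^+=\int_0^{4\sqrt h}1\{(c-v)t^\beta\le y<u_t\}\,dy.$$
Substitute this in (3.6), and use $Z_t-c\le Z_t-v$. We obtain
$$H_T(x^*,c)\le\int_0^{4\sqrt h}\ \sum_{\substack{i\le t\le T\\(c-v)t^\beta\le y}}\xi_t(y)\,dy.$$
For each $y$, the sum runs over an initial segment of $i,i+1,\dots$, so it is at most $\Lambda(y)$. By (5.8), $H_T(x^*,c)\le h$. ∎

**LEMMA 5.6.** *Let $j$ be even. Suppose that the points $x_t$ are chosen by $\Pi_j$ and that (4.1) and (4.3) hold. Let $C_j$ be the event that all the claims of $\Pi_j$ are at most $v$.*

(i) *Almost surely on $C_j$, $\sum_{t\le N}(X_t-v)\le o(N^\rho)$.*

(ii) *If $j\ge M$, then $\Pr(C_j)\ge1-2^{1-j}$.*

PROOF. If $I_{t-1}(x_t)\le v$, then every test $i\ge j$ has $H_{t-1}(x_t,c)\le h$ for all $c>v$. By continuity the same holds at $c=v$. So on $C_j$ all the tests $i\ge j$ are obeyed at all times. Apply Lemma 5.4 and let $i\to\infty$ to obtain (i).

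For (ii), work on the intersection of the events of Lemma 5.5 for $i\ge j$. Its probability is at least $1-2^{1-j}$. We show by induction that $I_T(x^*)\le v$ for all $T$, which implies $C_j$. This is clear for $T=0$. Suppose it holds at all times before $T$. Then $I_{t-1}(x_t)\le I_{t-1}(x^*)\le v$ for $t\le T$, so every test $i\ge j$ is obeyed up to time $T$. By Lemma 5.5, no pair $(x^*,c)$ with $c\ge v$ is rejected at time $T$. Hence $I_T(x^*)\le v$. ∎

We now return to the whole sequence of subgames, played according to $P_s$. For a real number $w$, let $R_j(N,w)$ be the sum of $X_t-w$ over the subgames $t\le N$ assigned to $\Pi_j$.

**LEMMA 5.7.** *Suppose that the least score is at most $w$ in every subgame from $N_0$ on. If $\Pi_j$ is used in one of the subgames $N_0,\dots,N$, and $t_j$ is the last such subgame, then its claim just before $t_j$ is at most $w$, and*
$$R_j(N,w)\le\alpha_j(N)+X_{t_j}-w.\tag{5.9}$$

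PROOF. The score of $\Pi_j$ in subgame $t_j$ is at most $w$. By (3.8), its claim is at most $w$ and $R_j(t_j-1,w)\le\alpha_j(t_j)\le\alpha_j(N)$. The latter inequality also holds if $t_j$ is its first subgame. ∎

**THEOREM 5.1.** *If $G$ satisfies (1.1) and player I uses $P_s$, then for every $Q$,*
$$\limsup_{N\to\infty}N^{-1}\sum_{t\le N}X_t\le v_G\quad\text{a.s.}$$

PROOF. Let $\delta>0$ and $w=v+2\delta$. Choose an odd-numbered procedure whose point $x$ satisfies $M\|x-x^*\|\le\delta$. By Lemmas 4.1 and 4.2(i), the partial sums of $X_t-w$ over its subgames are a.s. bounded above. Its allowance tends to infinity. So it is available, with score at most $w$, from some random subgame $N_0$ on.

The procedures not used in the subgames $N_0,\dots,N$ contribute at most $\sum_{t<N_0}|X_t-w|$ to $\sum_{t\le N}(X_t-w)$. To the others we apply (5.9). There are at most $k(N)$ of them, their times $t_j$ are distinct, and their allowances total at most $N^\rho$. For every $y>0$ we get
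$$\sum_{t\le N}(X_t-w)\le\sum_{t<N_0}|X_t-w|+N^\rho+k(N)(y+|w|)+\sum_{t\le N}(X_t-y)^+.$$
By (4.2) and Lemma 4.2(i), the last sum is at most $N\int_y^\infty g+o(N)$ a.s. Divide by $N$ and let $N\to\infty$. Then let $y\to\infty$ and $\delta\to0$ along sequences. ∎

**THEOREM 5.2.** *If $G$ satisfies (1.2) and player I uses $P_s$, then for every $Q$,*
$$\limsup_{N\to\infty}N^{-\rho}\sum_{t\le N}(X_t-v_G)\le0\quad\text{a.s.}$$

PROOF. Apply Lemma 5.6 to each even-numbered procedure, using the sequence given by Lemma 4.1. Since $\Pr(C_j)\to1$, almost surely some $C_{j^*}$ occurs. By Lemma 5.6(i), $R_{j^*}(N-1,v)\le2^{-j^*}N^\rho$ for all large $N$. So $\Pi_{j^*}$ is available, with score at most $v$, from some subgame $N_0$ on. Lemma 5.7 therefore applies with $w=v$.

We next show that for each fixed $j$,
$$\limsup_{N\to\infty}N^{-\rho}R_j(N,v)\le0.\tag{5.10}$$
This is clear if $\Pi_j$ is used only finitely often, so suppose it is used infinitely often. For odd $j$, (5.10) follows from (5.9), Lemma 4.2(ii) and $\rho>\frac12$. For even $j$, Lemma 5.7 shows that the claim is at most $v$ after arbitrarily many plays. Claims are nondecreasing, so $C_j$ occurs, and Lemma 5.6(i) gives (5.10).

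Let $n\ge k(N_0)$. No procedure $\Pi_j$ with $j>n$ is used before subgame $N_0$. By (5.9),
$$\sum_{j>n}R_j(N,v)\le2^{-n}N^\rho+k(N)\max_{t\le N}|X_t-v|.$$
Together with (5.10) and Lemma 4.2(ii), this shows that the upper limit in the theorem is at most $2^{-n}$. Let $n\to\infty$. ∎

Parts (a) and (b) are now proved. Part (c) will follow from a more general statement.

**THEOREM 5.3.** *Let $P$ be any rule for player I, and let $\zeta>0$. Let $\delta_t\in[0,\frac12]$ satisfy $\sum_t\delta_t^{1/\beta}<\infty$. Then there are a pseudo-game of value $0$, with $s$th absolute moments at most $2$, and a rule $Q$ such that*
$$\Pr\Big(\sum_{t\le N}X_t=\sum_{t\le N}\delta_t+o(N^{3/5})\ \Big|\ P,Q\Big)\ge1-\zeta.\tag{5.11}$$
*For $s=2$ the game can be taken to be one of the games $G_\theta$ of Section 2.*

PROOF. Replacing finitely many $\delta_t$ by $0$ does not change the event in (5.11). So we may assume that
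$$m^d\sum_t\delta_t^{1/\beta}\le\zeta^2.$$
Let $\nu_t$ be the distribution on $\{-1,1\}$ with mean $\delta_t$. Put $\pi_t=\delta_t^{s/(s-1)}\le\frac14$. By (1.3), $\delta_t^d\pi_t=\delta_t^{1/\beta}$.

For each $t$ with $\delta_t>0$, we provide a loss distribution $\nu'_t$ that player II can produce against any $p$, and that satisfies
$$\mathrm{KL}(\nu_t\,\|\,\nu'_t)\le2\pi_t.\tag{5.12}$$
Here KL denotes Kullback–Leibler divergence.

If $s=2$, let $\nu'_t$ be the symmetric distribution on $\{-1,1\}$. In $G_\theta$ it is produced by the uniform distribution on the columns. The divergence is at most the chi-square distance, which is $\delta_t^2=\pi_t$.

If $s<2$, let $\nu'_t$ be the mixture of $\nu_t$, with weight $1-\pi_t$, and the point mass at $-\delta_t/\pi_t$, with weight $\pi_t$. Its mean is negative, and its $s$th absolute moment is at most $1+\delta_t^s\pi_t^{1-s}=2$. The divergence is at most $-\log(1-\pi_t)\le2\pi_t$. For each such $t$, add to $G_\theta$ a column having the distribution $\nu'_t$ in every row. The value remains $0$.

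Under $P$, the mixed strategy $p_t$ is a function of $X_1,\dots,X_{t-1}$. Define $Q_\theta$ as follows. If
$$\max_j(p_t(j)-\theta(j))<\delta_t,\tag{5.13}$$
player II produces $\nu'_t$. This cannot happen when $\delta_t=0$. Otherwise he produces $\nu_t$, as described in Section 2.

Let $\mu_\theta$ be the resulting law of the sequence of losses. Let $\mu$ be the law under which the $X_t$ are independent with distributions $\nu_t$. By the chain rule and (5.12), the divergence $\mathrm{KL}(\mu\,\|\,\mu_\theta)$, restricted to any finite number of initial coordinates, is at most
$$\Phi(\theta)=\sum_t2\pi_t\,\mu\big(\text{(5.13) holds at time }t\big).$$

For fixed $p_t$, (5.13) says that the numbers $\theta(j)-p_t(j)+\delta_t$ are all positive. Their sum is $m\delta_t$. So $\theta$ lies in a translate of the simplex $m\delta_tA^*$. If $\theta$ is uniformly distributed on $A^*$, this has probability at most $(m\delta_t)^d$. By Fubini's theorem, the mean of $\Phi$ is at most
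$$2m^d\sum_t\delta_t^{1/\beta}\le2\zeta^2.$$

Fix $\theta$ with $\Phi(\theta)\le2\zeta^2$. Pinsker's inequality bounds total variation distance by $(\mathrm{KL}/2)^{1/2}$. Hence $|\mu(C)-\mu_\theta(C)|\le\zeta$ for every event $C$ depending on finitely many coordinates. By approximation, the same holds for every event. Under $\mu$, the event in (5.11) has probability one by Kolmogorov's strong law, since $\sum t^{-6/5}<\infty$. ∎

PROOF OF (c). Since $\liminf r_N/N^\rho=0$ and $\rho>3/5$, we can choose integers $N_1,N_2,\dots$ with
$$N_{k+1}\ge2N_k,\qquad r_{N_k}\le4^{-k}N_k^\rho,\qquad N_k^{3/5}\le2^{-k}N_k^\rho.$$
Put $\delta_t=2^{-k}N_k^{-\beta}$ for $N_k/2<t\le N_k$, and $\delta_t=0$ for all other $t$. Then $\sum_t\delta_t^{1/\beta}\le\sum_k2^{-k/\beta}<\infty$, so Theorem 5.3 applies. On the event in (5.11), for all large $k$,
$$\sum_{t\le N_k}X_t\ge2^{-k-1}N_k^\rho-o(N_k^{3/5})\ge2^{-k-2}N_k^\rho\ge2^{k-2}r_{N_k}.\qquad∎$$

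## 6. Remarks

1. Player II can force a large excess at all late times, and not only along a subsequence. In Theorem 5.3, take $\delta_t=(t\log^2t)^{-\beta}$ for large $t$. Then, with probability at least $1-\zeta$, the excess loss is asymptotic to $\rho^{-1}N^\rho(\log N)^{-2\beta}$.

2. Theorems 5.1 and 5.2 use the game only through (4.1)–(4.3). If player II confines himself to a fixed set $B_0\subset B^*$, they hold with $\min_p\sup_{q\in B_0}R(p,q)$ in place of $v_G$. Taking $B_0$ to be a single point gives the asymptotic Bayes property of [4, Remark 3], with the new rate under (1.2).

3. The rule $P_s$ needs neither the value nor the moment bound, but it does depend on $s$. Its constants are very large, and no uniformity in $G$ or $Q$ is claimed for the little-$o$ term. It is not constant on intervals. We have therefore improved on the rate conjectured in [4], but have not decided the conjecture for the particular rule named there.

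4. Theorem 5.3 remains true if player I selects $p_t$ at random, provided player II learns $p_t$ before moving. One includes the randomizing device in both $\mu$ and $\mu_\theta$. The situation changes if player I may randomize secretly or may use the pure strategies he has drawn. Parts (a) and (b) still apply to such a player, but (c) does not.

5. Megiddo [12] also showed how to attain the value of an unknown repeated game. Auer, Cesa-Bianchi, Freund and Schapire [3] obtained expected excess $O((mN\log m)^{1/2})$ for bounded losses. Their work, and later work on unknown matrix games such as [6] and [13], concerns the better informed player of Remark 4.

   The results closest to (b) concern bandits with a fixed Lipschitz mean function. Kleinberg [8] and Kleinberg, Slivkins and Upfal [9] obtain the exponent $(d+1)/(d+2)$ in dimension $d$. Lu, Wang, Hu and Zhang [11] obtain the exponent $\rho$ under moments of order $s$. These bounds carry logarithmic factors, which for bounded losses can be removed in expectation [5]. Applying such methods to a grid in $A^*$ is the natural way to reach $N^\rho$ up to logarithms, and we do not claim the exponent itself as new. The contributions here are the almost sure bound $o(N^\rho)$, the matching converse for pseudo-games, and the sharp condition (1.1).

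6. Several devices in the proof are borrowed. Playing the point with the most optimistic index goes back to Lai and Robbins [10]. The scores (3.8) resemble the regret balancing of Abbasi-Yadkori, Pacchiano and Phan [1]. The elementary inequality used for (5.6) is formula (5.6) of [4]. Lemma 5.2 was suggested by the pathwise proofs of Doob's inequality in [2]. Hiding a small favorable region and averaging a divergence over its location is the usual method for bandit lower bounds [3], [8].

## REFERENCES

[1] ABBASI-YADKORI, Y., PACCHIANO, A. and PHAN, M. (2020). Regret balancing for bandit and RL model selection. arXiv:2006.05491.

[2] ACCIAIO, B., BEIGLBÖCK, M., PENKNER, F., SCHACHERMAYER, W. and TEMME, J. (2013). A trajectorial interpretation of Doob's martingale inequalities. *Ann. Appl. Probab.* **23** 1494–1505.

[3] AUER, P., CESA-BIANCHI, N., FREUND, Y. and SCHAPIRE, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* **32** 48–77.

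[4] BAÑOS, A. (1968). On pseudo-games. *Ann. Math. Statist.* **39** 1932–1945.

[5] BUBECK, S., STOLTZ, G. and YU, J. Y. (2011). Lipschitz bandits without the Lipschitz constant. *Algorithmic Learning Theory* (ALT 2011).

[6] ITO, S., LUO, H., MAITI, A., TSUCHIYA, T. and WU, Y. (2026). Adversarial learning in games with bandit feedback: logarithmic pure-strategy maximin regret. arXiv:2602.06348.

[7] HALL, P. and HEYDE, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

[8] KLEINBERG, R. (2004). Nearly tight bounds for the continuum-armed bandit problem. *Advances in Neural Information Processing Systems* **17**.

[9] KLEINBERG, R., SLIVKINS, A. and UPFAL, E. (2008). Multi-armed bandits in metric spaces. *Proc. 40th ACM Symposium on Theory of Computing* 681–690.

[10] LAI, T. L. and ROBBINS, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. in Appl. Math.* **6** 4–22.

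[11] LU, S., WANG, G., HU, Y. and ZHANG, L. (2019). Optimal algorithms for Lipschitz bandits with heavy-tailed rewards. *Proc. 36th International Conference on Machine Learning*, PMLR **97** 4154–4163.

[12] MEGIDDO, N. (1980). On repeated games with incomplete information played by non-Bayesian players. *Internat. J. Game Theory* **9** 157–167.

[13] O'DONOGHUE, B., LATTIMORE, T. and OSBAND, I. (2020). Matrix games with bandit feedback. arXiv:2006.05145.
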